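\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\dist{\operatorname{dist}}

\title{A Note on Recovering Sparse Representations in Arbitrary Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note shows that the Dictionary-Restricted Isometry Property (D-RIP) is enough for stable recovery, in polynomial time, of a signal $\beta=Dv$ whose $k$-sparse coefficient vector has a random support. Nothing is assumed about the dictionary $D\in\R^{p\times d}$, and the coefficients and the noise may be chosen adversarially once the support is known. The condition is $\delta_{2s}<1$ with $s=(kL)^{O(1)}2^{O(\sqrt{\log d})}$, where $L$ is the logarithm of either the signal-to-noise ratio or the dynamic range of the coefficients. The best earlier result for arbitrary dictionaries needs a number of measurements polynomial in the inverse of the relative error. Here the dependence is polylogarithmic in the first case and absent in the second, which gives exact recovery.
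\end{abstract}

Suppose that a signal $\beta\in\R^p$ is observed through
\[
y=\Phi\beta+z,\qquad \Phi\in\R^{n\times p},\quad \|z\|_2\le\varepsilon ,
\]
and that $\beta=Dv$ for a known dictionary $D\in\R^{p\times d}$ and a vector $v$ with at most $k$ nonzero entries. Cand\`es, Eldar, Needell and Randall \cite{CENR} argued that correlations among the columns of $D$ should not prevent the recovery of $\beta$, even when they prevent the recovery of $v$. They introduced the following property, which a Gaussian matrix with $O(s\log d)$ rows has with high probability, whatever $D$ is.

\begin{definition}
The matrix $\Phi$ has the D-RIP of order $s$ with constant $\delta_s$ if every $s$-sparse $u\in\R^d$ satisfies
\[
(1-\delta_s)\|Du\|_2^2\le\|\Phi Du\|_2^2\le(1+\delta_s)\|Du\|_2^2 .
\]
\end{definition}

For a tight frame $D$, they proved that $\ell_1$-analysis minimization is stable when $\delta_{2k}<0.08$. Baker \cite{Baker}, using the method of Cai and Zhang \cite{CZ}, relaxed this to $\delta_{2k}<2/3$. These theorems bound the error by the tail of $D^*\beta$. That tail can be large although $\beta$ has a sparse representation, as happens for the union of spikes and sines \cite{CENR}.

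For a sparse representation, $\delta_{2k}<1$ determines $\beta$ stably, and the difficulty is to find it. The classical efficient methods need an incoherent or well conditioned dictionary \cite{RSV}, also when the support is random \cite{Tropp08,CP}. The signal space methods of \cite{DNW,GE} allow any $D$, but call an oracle for near-optimal sparse approximation in $D$, whose implementation is left there as an open problem. In the worst case sparse approximation is NP-hard \cite{Nat}, and it remains hard when many extra columns are allowed \cite{FKT}. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} improved on exhaustive search by a polynomial factor.

The closest result is due to Chandrasekaran, Meka and Stavropoulos \cite{CMS}. For any dictionary and a random support, they approximate $\beta$ in polynomial time from Gaussian measurements. The number of measurements is polynomial in $k$, in $\log d$, in the double logarithm of a condition number, and in the inverse of the relative error. For a fixed number of measurements, their error bound therefore does not tend to zero with the noise. We prove a bound that does.

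Throughout, $d\ge2$, logarithms are to base $2$, and the parameters $k,L\in\mathbb N$, $0<\eta<1$ and $\varepsilon>0$ are fixed in advance. Running time counts arithmetic operations, comparisons, square roots and random draws.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Let $D$ and $\Phi$ be arbitrary, and put
\[
s=\Big\lceil (kL/\eta)^{C}\,2^{C\sqrt{\log d}}\Big\rceil .
\]
Let $T$ be a uniformly random $k$-subset of $\{1,\dots,d\}$. Let $v$, supported in $T$, and $z$, with $\|z\|_2\le\varepsilon$, depend on $T$ in any way. Let $\beta=Dv$ and $y=\Phi\beta+z$. Suppose that the algorithm is promised one of the following:
\begin{enumerate}
\item[(a)] $\|\Phi\beta\|_2\le2^L\varepsilon$;
\item[(b)] every nonzero entry of $v$ has magnitude in $[2^{-L},1]$.
\end{enumerate}
Then, with probability at least $1-\eta$ over $T$ and its own draws, the algorithm returns an $s$-sparse $\hat v$ with
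\begin{equation}\label{eq:fit}
\|y-\Phi D\hat v\|_2\le4\varepsilon .
\end{equation}
If moreover $\Phi$ has the D-RIP with $\delta_{2s}<1$, then $\hat\beta=D\hat v$ satisfies
\begin{equation}\label{eq:stable}
\|\beta-\hat\beta\|_2\le\frac{5\varepsilon}{\sqrt{1-\delta_{2s}}} .
\end{equation}
The running time is polynomial in $n,p,d,L$ and, in case (b), $\log(2+\|\Phi D\|/\varepsilon)$.
\end{theorem}

In case (b) the order $s$ does not depend on $\varepsilon$. This gives exact recovery for every matrix in general position.

\begin{corollary}\label{cor:exact}
Let $A\in\R^{n\times d}$ be such that every set of at most $2s$ columns is linearly independent. Let $v$ be as in case (b), and suppose that the entries of $A$ and $y=Av$ are rationals of at most $B$ bits, with $B$ known. Then $v$ can be found exactly, with probability at least $1-\eta$, in time polynomial in $n,d,L,B$.
\end{corollary}

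Some remarks are in order. First, (\ref{eq:fit}) needs no hypothesis on $\Phi$ or $D$. With $\Phi=I$ it solves sparse approximation in an arbitrary dictionary for random supports, using $s$ columns in place of $k$. No condition number enters $s$. If $kL/\eta=d^{o(1)}$, then $d^{o(1)}$ Gaussian measurements suffice for (\ref{eq:stable}).

Second, the exponent $C$ is large and we have not tried to reduce it. At constant relative error the bound of \cite{CMS} has the better dependence on $k$ and $d$. We do not know whether $2^{C\sqrt{\log d}}$ can be replaced by a power of $\log d$.

Third, the obstacle to high accuracy is adaptivity. Random columns can be made well conditioned by a preconditioner chosen in advance \cite{CMS}. But a method that keeps refining its estimate projects out directions chosen from $y$, and after that the true columns may be nearly dependent. We hide the $k$ true terms among many random \emph{decoys} drawn by the algorithm. Its choices then depend, up to a small error, only on the pool of all terms, and within this pool the true terms still look random.

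Hiding in a crowd is an idea from differential privacy \cite{BBGN}, and the use of privacy against adaptivity comes from \cite{DFHPRR}. We also use a regularized form of Forster's scaling \cite{Forster}, weight doubling in the manner of Clarkson \cite{Clarkson}, and ridge leverage sampling \cite{CMM}.

We need four lemmas. Write $[N]=\{1,\dots,N\}$. Given vectors $a_1,\dots,a_d$, let $V_S$ be the span of $\{a_j:j\in S\}$. The first lemma is a case of the matrix Chernoff bound \cite{Tropp12}.

\begin{lemma}\label{lem:chernoff}
Let $Y$ be a finite sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $1/G$, with $\E Y=I$. Then $Y\succeq I/2$ with probability at least $1-me^{-G/8}$.
\end{lemma}

The second is the usual rate for greedy approximation; see \cite{BCDD}.

\begin{lemma}\label{lem:greedy}
Let $y=\sum_{i=1}^kv_ia_{J_i}+e$ with $\|e\|_2\le\varepsilon$, and suppose that $\sum_i\dist(v_ia_{J_i},V_S)\le K\varepsilon$ for an integer $K\ge1$. Enlarge $S$ at most $K^2$ times, each time by the column that brings the span closest to $y$. Then the distance from $y$ to the span falls to at most $2\varepsilon$.
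\end{lemma}

\begin{proof}
Let $r$ be the current residual, and suppose $\|r\|_2>2\varepsilon$. Then $\langle r,y-e\rangle\ge\|r\|_2^2/2$. As $r\perp V_S$, for some $i$ the normalized projection $\hat a$ of $a_{J_i}$ onto $V_S^\perp$ has $|\langle r,\hat a\rangle|\ge\|r\|_2^2/(2K\varepsilon)$. The next step therefore lowers $\|r\|_2^2$ by at least $\|r\|_2^4/(2K\varepsilon)^2$, and raises $\|r\|_2^{-2}$ by at least $(2K\varepsilon)^{-2}$.
\end{proof}

The third says that a tuple hidden among independent samples can be treated like a sparse random subset of them. Its proof is a second moment computation of the kind used in \cite{MNSZ}.

\begin{lemma}\label{lem:hide}
Let $\Omega$ be a finite set and $\xi$ a random element of $\Omega^k$. Suppose that any $r$ of its coordinates have joint density at most $Q^r$ with respect to the uniform distribution. Let $N\ge2Qk^2$ and $K\ge k$. Form $U\in\Omega^N$ by placing $\xi_1,\dots,\xi_k$ in uniformly random distinct positions $\pi_1,\dots,\pi_k$ and filling the other positions independently and uniformly. Let $P=\{\pi_1,\dots,\pi_k\}$.

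Then there is an event $\mathcal E$, determined by $(U,\pi)$ and of probability at least $1-4k/K$, such that for every $\rho\ge KQk/N$ and every function $g\ge0$,
\[
\E\Big[1_{\mathcal E}\sum_{\emptyset\ne I\subset P}g(U,I)\Big]\le\max_U\sum_{\emptyset\ne I\subset[N]}\rho^{|I|}g(U,I).
\]
\end{lemma}

\begin{proof}
Let $\E_0$ refer to the law under which $U$ and $\pi$ are independent and uniform, and let $\varphi$ be the density of $\xi$. Fix $F\subset[k]$ with $|F|=r\ge1$. Relative to that law, $(U,\pi_F)$ has density $\Lambda_F=\E_0[\varphi(U_\pi)\mid U,\pi_F]$. Hence
\[
\E\Lambda_F=\E_0\Lambda_F^2=\E_0[\varphi(U_\pi)\varphi(U_{\pi'})],
\]
where $\pi,\pi'$ are conditionally independent extensions of $\pi_F$. Suppose that their ranges share $r+o$ positions. Given the entries of $U$ in these positions, the two factors are independent. Their conditional means are marginal densities of $\xi$, which have mean $1$ and are at most $Q^{r+o}$. Therefore
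\[
\E\Lambda_F\le Q^r\,\E_0Q^{o}\le Q^r(1+Qk/N)^k\le2Q^r .
\]
Let $\mathcal E$ be the event that $\Lambda_F\le(KQ)^{|F|}$ for all $F\ne\emptyset$. By Markov's inequality it fails with probability at most $2((1+1/K)^k-1)\le4k/K$. Moreover,
\[
\E[1_{\mathcal E}\,g(U,\pi(F))]\le(KQ)^r\binom Nr^{-1}\E_0\sum_{|I|=r}g(U,I).
\]
Sum over $F$ and use $\binom kr/\binom Nr\le(k/N)^r$.
\end{proof}

The fourth lemma contains the algorithm.

\begin{lemma}\label{lem:core}
Let $a_1,\dots,a_d\in\R^n$ have norm at most $1$, and let $J_1,\dots,J_k$ be independent and uniform in $[d]$. Let
\[
y=\sum_{i=1}^kv_ia_{J_i}+e,\qquad |v_i|\in\{0\}\cup[2^{-L},1],\quad\|e\|_2\le\varepsilon,
\]
where the $v_i$ and $e$ are arbitrary functions of $(J_1,\dots,J_k)$. Put
\[
q=\lceil\sqrt{\log d}\,\rceil,\qquad G=4^q\lceil100kL/\eta\rceil .
\]
In time polynomial in $n,d$ and $\log(2+1/\varepsilon)$ one can find, with probability at least $1-\eta$, a set $S$ with $|S|\le G^{80}$ and $\dist(y,V_S)\le2\varepsilon$.
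\end{lemma}

\begin{proof}
We may assume $d\ge G^{80}$, since otherwise $S=[d]$ will do. Set
\[
\kappa=G^{-4},\quad\theta=G^{-21},\quad M=G^{13},\quad N=G^{32},\quad b=q^2+1 .
\]
Note that $G^q\ge d^2$, and that $b$ and $3^qk$ are at most $G/100$. Let $f(x)=\min(1,|x|)^q$. For $\lambda\ge0$ and $0\le\omega\le1$,
\begin{equation}\label{eq:f}
\min(1,\lambda)^qf(x)\le f(\lambda x)\le\max(1,\lambda)^qf(x),\qquad(1+2\omega)^q\le1+3^q\omega .
\end{equation}

\medskip\noindent\emph{Step 1: the weights.}
The algorithm keeps weights $\gamma_j$ and targets $c_j$, all equal to $1/d$ at the start. They define
\[
W=I+\sum_j\gamma_ja_ja_j^\top,\qquad\langle u,u'\rangle_W=u^\top W^{-1}u',\qquad\ell_j=\gamma_j\|a_j\|_W^2<1 .
\]
The weights only increase, so $\|u\|_W\le\|u\|_2$ only decreases. Call $j$ \emph{live} if $\gamma_j<\varepsilon^{-2}$. If $j$ is not live, then $\|a_j\|_W\le\varepsilon$.

To \emph{balance} is to repeat the following for as long as possible: double $\gamma_j$ for the first live $j$ with $\ell_j\le c_j/2$. Such a move at most doubles $\ell_j$ and increases no other $\ell_l$. Hence $\ell_j\le c_j$ at all times, and after balancing every live $j$ has $\ell_j>c_j/2$.

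Let $\|w\|_W=1$ in a balanced state. Call $l$ \emph{close} to $w$ if $l$ is live and $|\langle a_l,w\rangle_W|\ge\theta\|a_l\|_W$. To \emph{promote} $w$ is to double $c_l$ for all $l$ close to $w$, and then to balance. We record two facts.
\begin{enumerate}
\item[(i)] Each $c_l$ is doubled at most $b$ times, because $c_l<2$ whenever it is about to be doubled.
\item[(ii)] A promotion raises $\sum_lc_l$ by at most $2\theta^{-2}$. Indeed, each close $l$ has $c_l\le2\theta^{-2}\gamma_l\langle a_l,w\rangle_W^2$, and
\[
\sum_l\gamma_l\langle a_l,w\rangle_W^2=w^\top W^{-1}(W-I)W^{-1}w\le1 .
\]
\end{enumerate}

\medskip\noindent\emph{Step 2: the algorithm.}
Let $\mathcal G=\{0\}\cup\{\pm(1+\kappa)^{-m}:m=0,1,\dots,L/\kappa\}$, so that $|\mathcal G|\le G^5$. Draw $N-k$ independent uniform pairs $(j,\tau)\in\Omega=[d]\times\mathcal G$. The vectors $u=\tau a_j$ are the decoys.

Balance the weights. Then, for $H=1,\frac12,\frac14,\dots$ as long as $H\ge G^{34}\varepsilon$, run a \emph{phase} of $d^2$ \emph{trials}. A trial draws $j\in[d]$ uniformly, puts $w=a_j/\|a_j\|_W$ (or $w=0$ if $a_j=0$), and promotes $w$ with probability
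\[
\alpha=\frac1{2N}\bigg[f\Big(\frac{\langle y,w\rangle_W}H\Big)+\sum_{u}f\Big(\frac{\langle u,w\rangle_W}H\Big)\bigg]+\frac12f\Big(\sum_{u}\frac{|\langle u,w\rangle_W|}{MH}\Big),
\]
where both sums run over the decoys.

After the last phase, put each $j$ in a set $S_0$ independently with probability $\mu_j=\min(1,Gc_j)$. Enlarge $S_0$ greedily, as in Lemma \ref{lem:greedy}, at most $G^{70}$ times, and return the result. Each weight is doubled $O(\log d+\log(2+1/\varepsilon))$ times and $N\le d$, so the running time is as claimed.

\medskip\noindent\emph{Step 3: an ideal run.}
Each $v_i$ equals an element $\tau_i\in\mathcal G$ times a factor in $[1,1+\kappa]$. Since the $J_i$ are independent and uniform, the pairs $\xi_i=(J_i,\tau_i)$ satisfy the hypothesis of Lemma \ref{lem:hide} with $Q=G^5$, however the coefficients were chosen. For the analysis, place them at random among the decoy pairs to form $U\in\Omega^N$, and let $P$ be their set of positions. We take $K=G^2$ and $\rho=G^{-24}$ in that lemma, so that $\Pr(\mathcal E)\ge1-1/G$.

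For $i\in[N]$, let $j_i$ be the column index in $U_i$, and let $u_i$ be the corresponding multiple of $a_{j_i}$. Then
\[
y=\sum_{i\in P}(1+\kappa_i)u_i+e,\qquad0\le\kappa_i\le\kappa .
\]
In a trial, write
\[
x_i=\frac{\langle u_i,w\rangle_W}H,\qquad Z=\sum_{i=1}^N|x_i|,\qquad\sigma=\frac\varepsilon H,\qquad t=\max\Big(\frac ZM,\,N\sigma\Big).
\]
The \emph{ideal run} is the process of Step 2 with $\alpha$ replaced by
\[
\alpha^\circ=\frac1{2N}\sum_{i=1}^Nf(x_i)+\frac12f(Z/M).
\]
It \emph{aborts} if, at the end of a phase $H$, some $\|u_i\|_W$ exceeds $H/2$. Thus $\|u_i\|_W\le H$ and $|x_i|\le1$ in all of its trials. The ideal run depends on $U$ and on the draws made in the trials, but not otherwise on $P$ or $y$.

We claim that, for every fixed $U$,
\begin{equation}\label{eq:totals}
\E\sum_{\rm trials}\frac{f(x_i)}{2N}\le3b\quad(i\in[N]),\qquad\E\sum_{\rm trials}\frac{f(t)}2\le\frac{3b}\theta .
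\end{equation}
Since $N\sigma\le G^{-2}$ and $\sigma$ doubles from one phase to the next,
\begin{equation}\label{eq:noise}
\sum_{\rm trials}(N\sigma)^q\le2d^2G^{-2q}\le1 .
\end{equation}
Call a trial \emph{$i$-close} if $j_i$ is close to $w$. By (i), at most $b$ such trials lead to a promotion. So the expected sum of $\alpha^\circ$, and hence of $f(x_i)/2N$, over the $i$-close trials is at most $b$.

Let $h_i=\|u_i\|_W/H$ if $j_i$ is live, and $h_i=0$ otherwise. Given the past, a trial draws $j=j_i$ with probability $1/d$. If $j_i$ is live, that trial is $i$-close and has $|x_i|=h_i$. It follows that
\begin{equation}\label{eq:h}
\E\sum_{\rm trials}h_i^q\le2dNb .
\end{equation}
In a trial that is not $i$-close we have $|x_i|\le\max(\theta h_i,\sigma)$. The first sum in (\ref{eq:totals}) therefore has expectation at most $b+\theta^qdb+1\le3b$.

Call a trial \emph{crowded} if it is $i$-close for at least $\theta N$ values of $i$. By (i), at most $b/\theta$ crowded trials lead to a promotion. So the expected sum of $f(Z/M)/2$ over the crowded trials is at most $b/\theta$. In any other trial, with $h=\max_ih_i$,
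\[
\frac ZM\le\frac{2\theta Nh+N\sigma}M\le\max\Big(\frac hG,\,N\sigma\Big).
\]
By (\ref{eq:noise}) and (\ref{eq:h}), the second sum in (\ref{eq:totals}) has expectation at most $b/\theta+G^{-q}dN^2b+1\le3b/\theta$. This proves the claim.

By (\ref{eq:totals}), the expected number of promotions is at most $3bN+3b/\theta\le G^{33}$. So there are at most $G^{34}$ of them, except with probability $1/G$. Also, if $u_i$ causes an abort, then $h_i>1/2$ during a whole phase, so that $\sum_{\rm trials}h_i^q\ge2^{-q}d^2$. By (\ref{eq:h}) and Markov's inequality, the probability of an abort is at most $2^{q+1}N^2b/d\le1/G$.

\medskip\noindent\emph{Step 4: the two runs agree.}
Drive the real and the ideal run by the same indices $j$, and decide promotions in both by the same uniform random numbers. Given $U$, $P$ and $y$, the probability that they differ before the ideal run ends is at most the expected sum of $|\alpha-\alpha^\circ|$, evaluated along the ideal run.

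Consider one trial, and put
\[
X=\frac{\langle y,w\rangle_W}H,\qquad\Delta=f(X)-\sum_{i\in P}f(x_i),\qquad\Pi(I)=\prod_{l\in I}\Big(1+\frac{3^q|x_l|}t\Big).
\]
The number $X$ differs from $\sum_{i\in P}(1+\kappa_i)x_i$ by at most $\sigma\le\kappa t$. Let $i\in P$ maximize $|x_i|$.

Suppose first that $|x_i|\ge t$. Then
\[
|X/x_i-1|\le\lambda:=2\kappa+2\sum_{l\in P\setminus i}|x_l/x_i| .
\]
By (\ref{eq:f}), $|f(X)-f(x_i)|\le((1+\lambda)^q-1)f(x_i)$. Since $|x_l|\le|x_i|\le1$, the sum $\sum_{l\in P\setminus i}f(x_l)$ is at most $\lambda f(x_i)$, and so obeys the same bound. By (\ref{eq:f}) again, $(1+\lambda)^q\le(1+3^q\kappa)\Pi(P\setminus i)$. Hence
\[
|\Delta|\le\big[2\cdot3^q\kappa+4(\Pi(P\setminus i)-1)\big]f(x_i).
\]
Suppose next that $|x_i|<t$. Then $|X|\le t+2\sum_{l\in P}|x_l|$, so $f(X)\le f(t)\Pi(P)$, while $\sum_{l\in P}f(x_l)\le kf(t)$. Hence
\[
|\Delta|\le(k+\Pi(P)-1)f(t).
\]

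The last term of $\alpha$ has $Z-\sum_{l\in P}|x_l|$ in place of $Z$. By (\ref{eq:f}), this changes $f(Z/M)$ by at most $qf(t)\sum_{l\in P}|x_l|/Z$, read as $0$ if $Z=0$. Altogether,
\[
|\alpha-\alpha^\circ|\le2\cdot3^q\kappa\sum_{i\in P}\frac{f(x_i)}{2N}+\frac kN\cdot\frac{f(t)}2+\Psi(P),
\]
where
\[
\Psi(P)=4\sum_{i\in P}\frac{f(x_i)}{2N}\big(\Pi(P\setminus i)-1\big)+\frac{f(t)}2\bigg(\frac{\Pi(P)-1}N+q\sum_{i\in P}\frac{|x_i|}Z\bigg).
\]
Expanding the products gives $\Psi(P)=\sum_{\emptyset\ne I\subset P}g_I$, with numbers $g_I\ge0$ that do not depend on $P$. Since $\sum_l|x_l|/t\le M$, we have
\[
\prod_{l=1}^N\Big(1+\frac{3^q\rho|x_l|}t\Big)-1\le e^{3^q\rho M}-1\le G^{-10},
\]
and therefore
\[
\sum_{\emptyset\ne I\subset[N]}\rho^{|I|}g_I\le4\rho G^{-10}\sum_{i=1}^N\frac{f(x_i)}{2N}+(q+1)\rho\,\frac{f(t)}2 .
\]
Apply Lemma \ref{lem:hide} to $g(U,I)=\E[\sum_{\rm trials}g_I\mid U]$, and use (\ref{eq:totals}). The probability that $\mathcal E$ holds and the runs differ before the ideal one ends is at most
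\[
6\cdot3^q\kappa kb+\frac{3bk}{N\theta}+12\rho G^{-10}Nb+\frac{3b(q+1)\rho}\theta .
\]
Each of the four terms is at most $1/G$.

\medskip\noindent\emph{Step 5: the output.}
By Steps 3 and 4, except with probability $7/G$ the real run ends with
\[
\|u_i\|_W\le G^{34}\varepsilon\quad(i\in[N]),\qquad\sum_jc_j\le1+2\theta^{-2}G^{34}\le G^{77}.
\]
Suppose this happens. Then $|S_0|\le G^{79}$, except with probability $1/G$. The matrix
\[
Y=W^{-1/2}\Big(I+\sum_{j\in S_0}\mu_j^{-1}\gamma_ja_ja_j^\top\Big)W^{-1/2}
\]
has mean $I$, and it acts as the identity on $V_{[d]}^\perp$. Its summands with $\mu_j<1$ have norm at most $\ell_j/\mu_j\le1/G$. The others are deterministic and can be split into small pieces. Lemma \ref{lem:chernoff}, applied on $V_{[d]}$, gives $Y\succeq I/2$ except with probability $de^{-G/8}\le1/G$.

In that case $r^\top Wr\le2\|r\|_2^2$ for every $r\perp V_{S_0}$. If $r$ is the projection of a vector $u$ onto $V_{S_0}^\perp$, then
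\[
\|r\|_2^2=\langle r,u\rangle\le(r^\top Wr)^{1/2}\|u\|_W\le\sqrt2\,\|r\|_2\|u\|_W .
\]
Consequently $\sum_i\dist(v_ia_{J_i},V_{S_0})\le2kG^{34}\varepsilon\le G^{35}\varepsilon$. By Lemma \ref{lem:greedy} the returned set has $\dist(y,V_S)\le2\varepsilon$, and its size is at most $G^{79}+G^{70}\le G^{80}$. The total failure probability is at most $9/G\le\eta$.
\end{proof}

We can now prove the results stated at the beginning.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $a_1,\dots,a_d$ be the columns of $\Phi D$, which we may assume is nonzero. For (\ref{eq:fit}) it is enough to find $S$ with $|S|\le s$ and $\dist(y,V_S)\le4\varepsilon$, and then to solve a least squares problem on $S$. This is trivial if $s\ge d$, so we may assume $d\ge2k^2$.

Independent uniform indices $J_1,\dots,J_k$ are then distinct with probability at least $1/2$, and given this they form a uniform $k$-subset. It therefore suffices to achieve failure probability $\eta/2$ for independent indices, taking $v=0$ and $z=0$ when two of them coincide. Write $\Phi\beta=\sum_{i=1}^kv_ia_{J_i}$.

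In case (b), divide the $a_j$, $y$ and $\varepsilon$ by $\|\Phi D\|$ and apply Lemma \ref{lem:core} with $\eta/2$.

In case (a) we first project out some random columns, an idea taken from \cite{CMS}. Draw $m=\lceil4k/\eta\rceil$ independent uniform $(k-1)$-tuples of indices, and let $R$ be their union. Fix $i$ and condition on $J_i$. These tuples and $(J_l)_{l\ne i}$ are independent and identically distributed. So the last one has the span strictly closest to $a_{J_i}$ with probability at most $1/(m+1)$. Hence, except with probability $\eta/4$, for all $i$,
\[
|v_i|\dist(a_{J_i},V_R)\le|v_i|\dist\big(a_{J_i},V_{\{J_l:l\ne i\}}\big)\le\|\Phi\beta\|_2\le2^L\varepsilon .
\]

Project $y$ and all columns onto $V_R^\perp$, normalize the nonzero projected columns, and divide the projection of $y$ by $2^L\varepsilon$. On the event above, the new coefficients have magnitude at most $1$. Move those smaller than $2^{-L}/k$ into the noise, which then has norm at most $2^{1-L}$. Given $R$, the indices $J_i$ are still independent and uniform. Apply Lemma \ref{lem:core} with the parameters $L+\lceil\log k\rceil$, $2^{1-L}$ and $\eta/4$; for the analysis, the input is replaced by zero off the event. Except with total probability $\eta/2$, this gives a set $S'$ with $\dist(y,V_{R\cup S'})\le4\varepsilon$.

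In both cases the set found has at most $s$ elements if $C$ is large enough. This proves (\ref{eq:fit}). Finally, $v-\hat v$ is $2s$-sparse and $\|\Phi D(v-\hat v)\|_2\le5\varepsilon$, so the D-RIP gives (\ref{eq:stable}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
The squared distance from $y$ to the span of any set of columns of $A$ is a ratio of Gram determinants. It is therefore either zero or at least $2^{-B'}$, for a known $B'$ polynomial in $n,d,B$. Apply case (b) of Theorem \ref{thm:main} with $\Phi=A$, $D=I$ and $\varepsilon=2^{-B'-3}$. Since $\hat v$ is a least squares solution on the set found, (\ref{eq:fit}) forces $A\hat v=y$. The vector $v-\hat v$ is then $2s$-sparse and lies in the kernel of $A$, so $\hat v=v$.
\end{proof}

\end{document}
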